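# Testing for Heteroscedasticity in Sparse Gaussian Regressions with More Covariates than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homoscedasticity tests based on least squares residuals are unavailable when the number $p$ of covariates exceeds the sample size $n$. This paper determines when any test can succeed. We assume normal errors, a normal random design with unknown covariance, and at most $s$ nonzero coefficients of arbitrary size, with $\limsup s/n<1$. Under the alternative, the variances are at most a constant multiple of their mean.

If the variances do not depend on the covariates, every fixed degree of heteroscedasticity is uniformly detectable if and only if $\log n-\frac{8}{n-s}\log\binom ps\to\infty$. For $s=o(n)$ we also find the exact asymptotic maximin power against local alternatives. It is attained by a coefficient-of-variation test that has exact level and does not use $s$.

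If the variance is an unknown function of the covariates and $p\ge\max(n,s^{2+\delta})$, the condition becomes $s\log p=o(n)$. The smallest detectable coefficient of variation of the variances is then of order $n^{-1/4}+s\log p/n$. The obstruction in this case comes from the failure of Cantelli's conjecture. Our optimal tests are explicit but not computationally efficient.

## 1 Introduction

We observe $n$ pairs $(X_i,y_i)$ satisfying
$$y_i=X_i\beta+\varepsilon_i,\qquad \varepsilon_i=\sigma_i\eta_i,\qquad i=1,\dots,n,\tag{1}$$
where $X_i$ is a row of $p$ covariates and the $\eta_i$ are independent standard normal variables. The hypothesis of interest is
$$H_0:\ \sigma_1^2=\dots=\sigma_n^2=\sigma^2\quad\text{for some unknown }\sigma^2>0.\tag{2}$$
Our concern is the case where $p$ may be far larger than $n$ and $\beta$ has at most $s$ nonzero entries.

The classical tests of Breusch and Pagan (1979) and White (1980) were designed for fixed $p$. Li and Yao (2019) introduced an approximate likelihood-ratio test and a coefficient-of-variation test, whose null limits under a normal design do not depend on $p/n$. Bai, Pan and Yin (2016) treated the second statistic for fixed designs. All these tests need $p<n$, and Li and Yao left the case $p>n$ as an open question.

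Shinkyu (2022) applied the coefficient-of-variation statistic to Lasso residuals. He obtained its null limit for normal errors and designs when $s=o(\sqrt n/\log^2p)$, and studied its power by simulation. The residual prediction tests of Shah and Bühlmann (2018) can also be directed at heteroscedasticity. These works do not say how large $s$ may be, or what power is possible. Kotekal and Kundu (2023) give minimax results for heteroscedasticity testing, but in nonparametric regression.

One might expect testing to be possible exactly when the errors can be recovered. Verzelen (2012) showed that the minimax prediction risk stops tending to zero when $s\log(p/s)$ reaches the order of $n$, and then grows exponentially in $s\log(p/s)/n$, with unspecified constants. Guo et al. (2024) found the exact constant below this point. We show that the expectation is correct for one natural class of alternatives and wrong for another. For normal designs and bounded relative variances, our results are as follows.

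1. After a random rotation of the data, the statistics of Li and Yao can be computed from the residuals of any estimator. Their null distributions are then known exactly, for all $p$ and without sparsity (Theorem 1).
2. If the variances do not depend on the covariates and $\limsup s/n<1$, detection is possible up to $\log\binom ps\approx\frac18(n-s)\log n$ and no further. For $s=o(n)$ we obtain the exact local maximin power (Theorem 2 and Corollary 1).
3. If the variance is an unknown function of the covariates and $p\ge\max(n,s^{2+\delta})$, detection requires $s\log p=o(n)$. The detection rate already deteriorates beyond $s\log p\asymp n^{3/4}$ (Theorem 3).

The first result is an elementary use of the spherical invariance principle of Läuter (1996). The other two are the main contribution.

Several ingredients are borrowed. Our test uses sequential mixtures, as in Yang and Barron (1999), and its analysis uses the perceptron argument of Novikoff (1962). Our least favourable prior is a variant of the superposition codes of Joseph and Barron (2012), and Lemma 5 is related to the all-or-nothing phenomenon of Reeves, Xu and Zadik (2019). Lemma 6 uses integration by parts over posterior replicas, a device from spin glass theory. The lower bound in Theorem 3 combines a standard second moment calculation (Ingster, Tsybakov and Verzelen, 2010) with a theorem of Kleptsyn and Kurtzmann (2015).

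Section 2 states the results, Section 3 compares the two thresholds, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Main results

Write $\mathbf X$ for the $n\times p$ design matrix, and $y$, $\varepsilon$, $\eta$ for the vectors in (1). Both $p$ and $s$ may depend on $n$.

- **Assumption (a):** $\eta\sim N(0,I_n)$ is independent of $\mathbf X$.
- **Assumption (b):** The rows $X_i$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite and unknown.
- **Assumption (c):** $\beta$ has at most $s$ nonzero entries, where $1\le s\le p$ and $\limsup s/n<1$.

There is no bound on the size of $\beta$ or on the condition number of $\Sigma$.

Fix $\alpha\in(0,1)$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. For a class $\mathcal C$ of alternatives and a possibly randomized test $\psi$, put
$$\Pi(\psi,\mathcal C)=\inf_{\mathcal C}E\psi,\qquad \Pi^*(\mathcal C)=\sup_\psi\Pi(\psi,\mathcal C).$$
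The supremum is over tests of level $\alpha$ for (2). Under both hypotheses, $\Sigma$ and $\beta$ range over all values allowed by (b) and (c). We write $|\cdot|$ for the Euclidean norm.

### 2.1 Rotated residuals and exact level

For a residual vector $r\in\mathbb R^n$, the statistics of Li and Yao are
$$T_1(r)=\log\frac{n^{-1}\sum_i r_i^2}{(\prod_i r_i^2)^{1/n}},\qquad T_2(r)=\frac{n\sum_i r_i^4}{(\sum_i r_i^2)^2}-1.$$
Both depend only on the direction of $r$. A *residual map* is any measurable, possibly randomized, function $\mathcal R(\mathbf X,y)$ with values in the unit sphere of $\mathbb R^n$. Draw an independent $n\times n$ Haar orthogonal matrix $O$ and set
$$r=O'\,\mathcal R(O\mathbf X,Oy).\tag{3}$$

**Theorem 1.** *Under (a), (b) and $H_0$, the vector $r$ is uniform on the unit sphere, for every $n\ge2$, $p$, $\beta$ and residual map. Hence $T_1(r)$ and $T_2(r)$ have the same laws as $T_1(\eta)$ and $T_2(\eta)$. In particular, $\sqrt n\,(T_2(r)-2)\to N(0,24)$ in distribution.*

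We therefore reject when $T_2(r)$ exceeds the $1-\alpha$ quantile of $T_2(\eta)$. This test has level exactly $\alpha$.

The rotation has no effect if $\mathcal R$ is the normalized residual of an estimator that depends only on $\mathbf X'\mathbf X$, $\mathbf X'y$ and $y'y$. Thus the null limit of Shinkyu (2022) holds without any sparsity condition.

Theorem 1 follows from a representation that also holds under alternatives.

**Lemma 1.** *Assume (a) and (b), and let the $\sigma_i>0$ be nonrandom. Put $\theta=\varepsilon/|\varepsilon|$ and $\gamma=r\cdot\theta$. Then*
$$r=\gamma\theta+\sqrt{1-\gamma^2}\,w,$$
*where, given $(\varepsilon,\gamma)$, $w$ is uniform on the unit sphere of $\theta^\perp$. Given $\theta$, the cosine $\gamma$ has the law it would have under $H_0$ with the same $\beta,\Sigma$ and with variance $\tau^2=(\sum_i\theta_i^2/\sigma_i^2)^{-1}$.*

### 2.2 Variances that do not depend on the covariates

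Fix $K\ge2$. For nonrandom $\sigma_i>0$, let $d_i=\sigma_i^2/(n^{-1}\sum_j\sigma_j^2)$. Let $\mathcal A(v)$ be the class of alternatives with
$$\max_i d_i\le K,\qquad \frac1n\sum_{i=1}^n(d_i-1)^2\ge v.$$

By Lemma 1, a good residual map should make a small angle with the errors. To construct one, put $m=\lceil n^{3/4}\rceil$ and $L=\lceil n^{1/2}\rceil$. Given a subsample, hold out $m$ of its observations, let $n_1$ be the number remaining, and define $\hat\beta$ in three steps.

1. Let $J\subset\{1,\dots,p\}$ have size $j\ge1$, and let $j+3\le t<n_1$. Regress the first $t$ responses on the covariates in $J$, obtaining coefficients $b_{J,t}\in\mathbb R^p$ and a residual sum of squares $\mathrm{RSS}_{J,t}$. Let $f_{J,t}$ be the $N(X_{t+1}b_{J,t},\tau_{J,t}^2)$ density evaluated at $y_{t+1}$, where
$$\tau_{J,t}^2=\frac{(t-1)\,\mathrm{RSS}_{J,t}}{(t-j-1)(t-j-2)}.$$
2. For each $(j,t)$, draw $L$ sets of size $j$ independently with probabilities $\pi_{j,t}(J)\propto\prod_{i=j+3}^{t-1}f_{J,i}$. Let $V_{j,t}$ be the linear span of the corresponding vectors $b_{J,t}$.
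3. Let $\hat\beta$ minimize the residual sum of squares of the held-out observations over $\{0\}\cup\bigcup_{j,t}V_{j,t}$.

Now divide the sample into blocks $I$ with sizes between $m$ and $2m$. Compute $\hat\beta^{(I)}$ from the observations outside $I$, taking it to be zero if there are too few. Put
$$e_I=y_I-\mathbf X_I\hat\beta^{(I)},\qquad \mathcal R^*_I=\sqrt{\frac{\#I}{n}}\ \frac{e_I}{|e_I|}.$$
Let $\psi^*$ be the test of Section 2.1 with the residual map $\mathcal R^*$. It uses none of $s$, $\sigma$, $\Sigma$, $v$ and $K$.

The difficulty of the problem is governed by
$$c_n=\binom ps^{-2/(n-s)}.\tag{4}$$
This quantity takes the place of $(n-p)/n$, which is the mean squared cosine between the errors and the least squares residuals when $p<n$.

**Theorem 2.** *Assume (a)–(c). Let $0<v_n\to0$ and $\lambda_n=\sqrt{3n/8}\;c_n^2v_n$.*

*(i) If $\lambda_n\to\infty$, then $\Pi(\psi^*,\mathcal A(v_n))\to1$. If $\lambda_n\to0$, then $\Pi^*(\mathcal A(v_n))\to\alpha$.*

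*(ii) If $s=o(n)$, then both $\Pi^*(\mathcal A(v_n))$ and $\Pi(\psi^*,\mathcal A(v_n))$ equal*
$$\Phi(\lambda_n-z_\alpha)+o(1).$$

*The upper bounds on power hold even if $\Sigma=I_p$ is known.*

**Corollary 1.** *Under (a)–(c), $\Pi^*(\mathcal A(v))\to1$ for every fixed $v\in(0,1/2]$ if and only if $nc_n^4\to\infty$, that is,*
$$\log n-\frac{8}{n-s}\log\binom ps\longrightarrow\infty.\tag{5}$$
*In that case $\Pi(\psi^*,\mathcal A(v))\to1$ as well.*

Three lemmas give Theorem 2. The first converts an angle into power.

**Lemma 2.** *Assume (a)–(c). Let $v_n\to0$ and $\underline c_n\in[0,1]$ satisfy $\sqrt{3n/8}\,\underline c_n^2v_n\to\lambda\in[0,\infty]$. Suppose that a residual map satisfies $P(\gamma^2\ge\underline c_n)\to1$ uniformly over $H_0$. Then its test $\psi$ satisfies $\liminf\Pi(\psi,\mathcal A(v_n))\ge\Phi(\lambda-z_\alpha)$.*

Call $\Delta=\Delta_n$ a *margin* if either $\Delta$ is a positive constant and $s=o(n)$, or $\Delta\to\infty$. In both cases
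$$s+\log\binom ns=o(n\Delta).\tag{6}$$

**Lemma 3.** *Assume (a)–(c) and $c_n\ge n^{-1/4}$, and let $\Delta\le\log\log n$ be a margin. Then $\mathcal R^*$ satisfies $P(\gamma^2\ge e^{-\Delta}c_n)\to1$ uniformly over $H_0$.*

**Lemma 4.** *Assume (a)–(c). Let $\Delta$ be a margin, $\bar c_n=\min(1,e^\Delta c_n)$ and $v_n\to0$. If $\limsup\sqrt{3n/8}\,\bar c_n^2v_n\le\lambda<\infty$, then $\limsup\Pi^*(\mathcal A(v_n))\le\Phi(\lambda-z_\alpha)$, even if $\Sigma=I_p$ is known.*

The usual route to a bound like Lemma 4 is a prior under which $y$ and $\mathbf X$ are nearly independent in total variation. That route imposes conditions such as $p\gg s^2$. We show instead that $\mathbf X$ carries asymptotically no additional information about the variances, whether or not its dependence on $y$ can be detected. No lower bound on $p/s$ is needed.

### 2.3 Variances that depend on the covariates

Now let $\sigma_i=\sigma(X_i)$ for an unknown positive measurable function, and put $d(x)=\sigma^2(x)/E\sigma^2(X_1)$. Let $\mathcal B(v)$ be the class of alternatives with
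$$\sup_x d(x)\le K,\qquad \operatorname{var}d(X_1)\ge v.$$

Here a simpler test suffices. Fit least squares over all $s$-sparse vectors on the first half of the sample, and compute $T_2$ from the residuals of the second half. Under $H_0$ these residuals are conditionally independent centred normal variables with a common variance. The corresponding exact quantile therefore gives a test $\psi^\circ$ of level $\alpha$.

**Theorem 3.** *Assume (a)–(c) and $p\ge\max(n,s^{2+\delta})$ for a fixed $\delta>0$. Let $R_n=\min(1,s\log p/n)$ and $v_n\in(0,1/2]$.*

*(i) If $v_n/(n^{-1/2}+R_n^2)\to\infty$, then $\Pi(\psi^\circ,\mathcal B(v_n))\to1$.*

*(ii) If $v_n/(n^{-1/2}+R_n^2)\to0$, then $\Pi^*(\mathcal B(v_n))\to\alpha$. The same holds if $v_n\le\kappa R_n^2$, where $\kappa>0$ depends only on $\delta$. Both statements hold even if $\Sigma=I_p$ is known.*

*In particular, $\Pi^*(\mathcal B(v))\to1$ for every fixed $v\in(0,1/2]$ if and only if $s\log p=o(n)$.*

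The two classes differ because of the part of $X_i\beta$ that cannot be estimated. In $\mathcal A(v)$ it is independent of the errors, so it only dilutes their excess kurtosis. In $\mathcal B(v)$ it can cancel every departure from normality.

Such cancellation is the subject of a question of Cantelli from 1918. If $Z,Z'$ are independent standard normal variables, $f\ge0$, and $Z+f(Z)Z'$ is normal, must $f$ be constant? Kleptsyn and Kurtzmann (2015) showed that it need not be. Their function yields undetectable alternatives in which the variance depends on $X_i$ only through the mean $X_i\beta$.

## 3 Comparison of the two thresholds

Let $p=\lfloor n^a\rfloor$ with $a>1$, and $s=\lfloor bn\rfloor$ with $0<b<1$. Then $\log\binom ps=(a-1)bn\log n+O(n)$, so (5) holds exactly when
$$b<\frac1{8a-7}.$$
With $p=n^2$ covariates, the critical number of active ones is therefore $n/9$. If $p=O(n)$, then $c_n$ is bounded away from zero under (c), and $\psi^*$ detects $\mathcal A(v_n)$ whenever $\sqrt n\,v_n\to\infty$.

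For $p=n^3$, both theorems apply to every $s$ allowed by (c).

| Requirement | Class $\mathcal A$ | Class $\mathcal B$ |
|---|---|---|
| Detect every $v_n\gg n^{-1/2}$, as if $\beta$ were known | $s=O(n/\log n)$ | $s=O(n^{3/4}/\log n)$ |
| Detect every fixed $v$ | $s=\lfloor bn\rfloor$ is allowed iff $b<1/17$ | $s=o(n/\log n)$ |

When $s=\lfloor bn\rfloor$ and $b<1/17$, the minimax prediction risk grows like a power of $n$ (Verzelen, 2012). Heteroscedasticity of class $\mathcal A$ is nevertheless detected with probability tending to one.

## 4 Conclusion and discussion

For sparse normal regressions, we have located the limit beyond which homoscedasticity cannot be tested. The limit depends on whether the variances may vary with the covariates. In both cases it is reached by the coefficient-of-variation statistic applied to suitable residuals.

Normality is used throughout, and the level is not conditional on the design. The exact power formula requires $s=o(n)$ and $v_n\to0$; for $s$ proportional to $n$ we obtain only the detection rate. Theorem 3 leaves open the range $p<s^{2+\delta}$, and it places no smoothness condition on the variance function.

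Both optimal tests search over subsets. By Lemma 2, a fast method is already optimal against $\mathcal A(v_n)$ whenever its cosine $\gamma$ tends to one uniformly. We do not know whether the boundary (5) can be reached in polynomial time.

## Appendix A. Technical proofs

Uniform statements are proved along an arbitrary sequence of parameters, and all arguments apply along subsequences. The letters $C$ and $\kappa$ denote positive constants that do not depend on $n$ and may change from line to line.

We write $\phi_V$ for the $N(0,VI_n)$ density, $\|\cdot\|_l$ for the $L^l$ norm, $\langle a,b\rangle_\Sigma=a'\Sigma b$ and $|b|_\Sigma^2=b'\Sigma b$. The Hermite polynomials $H_j$ are normalized by $EH_j(\eta_1)^2=j!$. They satisfy
$$EH_{2k}(\sqrt V\eta_1)=(2k-1)!!\,(V-1)^k.\tag{7}$$

### A.1 Gaussian matrices, spherical harmonics and related results

**(F1)** The singular values of an $a\times b$ standard normal matrix, $a\ge b$, are within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

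**(F2)** Let $(\theta,\theta')$ be unit vectors in $\mathbb R^n$ whose joint law is invariant under simultaneous orthogonal transformations. Let $h=\sum_jh_j$ be the spherical harmonic expansion of a square-integrable function. The Funk–Hecke formula and Laplace's integral give
$$E[h(\theta)\mid\theta']=\sum_j E P_j(\theta\cdot\theta')\,h_j(\theta'),\qquad P_j(t)=E\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^j.$$
Here $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$, so $\|\xi\|_j\le C\sqrt{j/n}$ (see Atkinson and Han, 2012, Chapter 2). A homogeneous harmonic polynomial of degree $j$ lies in the $j$th Wiener chaos, since it is an eigenfunction of the Ornstein–Uhlenbeck operator with eigenvalue $-j$.

**(F3)** Suppose that $n$ independent observations have density $1+n^{-1/2}q_n$ relative to a fixed null law, and $q_n\to q$ in $L^2$. Then tests of level $\alpha$ have power at most $\Phi(\|q\|_2-z_\alpha)+o(1)$. This follows from local asymptotic normality (van der Vaart and Wellner, 1996, Section 3.10) and the Neyman–Pearson lemma.

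**(F4)** If $\sqrt n(\tau^2-1)\to0$, the total variation distance between $N(0,\tau^2I_n)$ and $N(0,I_n)$ tends to zero, by Pinsker's inequality.

### A.2 Proofs of Lemma 1 and Theorem 1

The direction $\theta$ is a function of $\eta/|\eta|$, so it is independent of $|\eta|$. Also $|\varepsilon|=\tau|\eta|$. Hence, given $\theta$, the vector $O\varepsilon=\tau|\eta|O\theta$ is $N(0,\tau^2I_n)$.

The matrix $O\mathbf X$ has the law of $\mathbf X$ and is independent of $(O,\varepsilon)$. Given $\theta$, the rotated data therefore follow the homoscedastic model with variance $\tau^2$. Since $\gamma=\mathcal R(O\mathbf X,Oy)\cdot O\theta$, the statement about $\gamma$ follows.

Now condition on $O\mathbf X$, $\varepsilon$, $O\theta$ and the randomization in $\mathcal R$. These determine $\mathcal R(O\mathbf X,Oy)$, while $O$ remains uniform among the orthogonal matrices sending $\theta$ to $O\theta$. This gives the representation of $r$.

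Under $H_0$ we have $\tau=\sigma$, so $\gamma$ is independent of the uniform vector $\theta$. The law of $r$ is then orthogonally invariant, hence uniform. The limit of $T_2(\eta)$ follows from the central limit theorem and the delta method. ∎

### A.3 Proof of Lemma 2

Take a sequence of alternatives in $\mathcal A(v_n)$, and choose units so that $\sigma_i^2=d_i$. Put $v=n^{-1}\sum_i(d_i-1)^2\ge v_n$. We may assume that $v$ converges. By Lemma 1, $P(\gamma^2\ge\underline c_n)\to1$ under these alternatives too.

Represent $w$ as the normalized projection on $\theta^\perp$ of an independent $g\sim N(0,I_n)$. Then $\sqrt n\,r=a\varepsilon+bg$, with
$$a=\gamma+O_P(n^{-1/2}),\qquad b=\sqrt{1-\gamma^2}+O_P(n^{-1/2}).$$
Since $|r|=1$, we have $T_2(r)-2=F(a,b)$, where $F(a,b)=n^{-1}\sum_iH_4(a\varepsilon_i+bg_i)$.

For nonrandom arguments, (7) shows that $F$ has mean
$$\bar F(a,b)=3a^4v+3(a^2+b^2-1)^2.$$
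The polynomial $G=\sqrt n(F-\bar F)$ has coefficients of order $O_P(1)$, because $d_i\le K$. Therefore
$$\sqrt n(T_2(r)-2)=3\sqrt n\,a^4v+G\big(\gamma,\sqrt{1-\gamma^2}\big)+o_P(1),\tag{8}$$
and $\sqrt n\,a^4v=\sqrt n\,\gamma^4v+O_P(v)$. The critical value for the left side of (8) tends to $\sqrt{24}\,z_\alpha$.

*Suppose $v\to0$.* Then $\tau^2=\sum_id_i\eta_i^2/\sum_i\eta_i^2=1+O_P(\sqrt{v/n})$. By Lemma 1 and (F4), we may take $\gamma$ independent of $(\varepsilon,g)$, changing the law of $r$ by $o(1)$ in total variation. Given $\gamma$, Lyapunov's theorem shows that the term $G$ in (8) tends to $N(0,24)$, uniformly in $\gamma$. Since $3/\sqrt{24}=\sqrt{3/8}$, the bound follows.

*Suppose $\lim v>0$.* If $\lambda>0$, then $\sqrt n\,\underline c_n^2\to\infty$ and the power tends to one. If $\lambda=0$, note that the first term in (8) is nonnegative and diverges on $\{|\gamma|>n^{-1/10}\}$. On the complement, the second term is $G(0,1)+o_P(1)$. Since $G(0,1)\to N(0,24)$, the power is at least $\alpha-o(1)$. ∎

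### A.4 Proof of Lemma 3

The procedure is scale equivariant, so take $\sigma=1$. Define $S$ by $1+S=e^{\Delta/2}/c_n$. Then $S$ is bounded away from zero, and $1+S\le n^{1/4}\log n$. We first show that, for subsamples of size at least $n-2m$,
$$1+|\hat\beta-\beta|_\Sigma^2\le(1+o_P(1))(1+S).\tag{9}$$
In Steps 1–4, all sets $J$ have size $s$, and $t$ runs over $s+3,\dots,n_1-1$. There are $k=n-s-O(m)$ such times.

**Step 1: the mixture predicts well.** Let $f^0_t$ be the true conditional density evaluated at $y_{t+1}$, and let $\bar f_t=\sum_J\pi_{s,t}(J)f_{J,t}$. Fix $J_0\supset\operatorname{supp}\beta$. The product of the $\bar f_t$ telescopes, so
$$\prod_t\bar f_t\ge\binom ps^{-1}\prod_tf_{J_0,t}.$$

Put $\nu=t-s$. The variable $\mathrm{RSS}_{J_0,t}$ is $\chi^2_\nu$ and is independent of $b_{J_0,t}$, and $E|b_{J_0,t}-\beta|_\Sigma^2=s/(\nu-1)$. Hence $E[(y_{t+1}-X_{t+1}b_{J_0,t})^2/\tau_{J_0,t}^2]=1$. By Jensen's inequality,
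$$\sum_tE\log\frac{f_t^0}{f_{J_0,t}}\le\frac12\sum_t\log\frac{(t-1)\nu}{(\nu-1)(\nu-2)}\le\frac12\log\binom ns+\log n.$$
The negative part of a log-likelihood ratio has mean at most one. Markov's inequality and (6) now give
$$\sum_t\log(f_t^0/\bar f_t)\le\log\binom ps+o_P(n\Delta).\tag{10}$$

**Step 2: a test function for half-spaces.** For $|u|_\Sigma=1$ and a new observation $(X,Y)$, put
$$G=Xu,\qquad Z=\frac{G+\sqrt S\,(Y-X\beta)}{\sqrt{1+S}},\qquad W=\sqrt{1+S}\,\min\big\{A,\ e^{(G^2-Z^2)/2}\big\}.$$
Choose the constant $A$ so that $E(G^2/2-\log A)_+\le\Delta/8$.

Under the true law, $G$ and $Z$ are standard normal. The law of $W$ does not depend on $u$, the variance of $\log W$ is bounded, and
$$E\log W\ge\frac12\log(1+S)-\frac\Delta8=\frac1{n-s}\log\binom ps+\frac\Delta8.\tag{11}$$

Let $E_{b,\tau}$ denote expectation when $Y\mid X\sim N(Xb,\tau^2)$. For a constant $B$, define
$$\mathcal C(u)=\big\{b:\ |b-\beta|_\Sigma\le B\sqrt S,\ \ \langle b-\beta,u\rangle_\Sigma<\sqrt S\big\}.$$
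We claim that, if $B$ is large enough,
$$E_{b,\tau}W\le1\quad\text{for all }b\notin\mathcal C(u)\text{ and all }\tau>0.\tag{12}$$

Put $a=\langle b-\beta,u\rangle_\Sigma$. Under $E_{b,\tau}$, the variable $Z$ is $(1+a\sqrt S)G/\sqrt{1+S}$ plus a centred normal variable independent of $G$. If $a\ge\sqrt S$, integrating first over $G$ gives
$$E_{b,\tau}W\le\sqrt{1+S}\,E_{b,\tau}e^{(G^2-Z^2)/2}=\frac{1+S}{1+a\sqrt S}\le1.$$

If $|b-\beta|_\Sigma>B\sqrt S$, then $\operatorname{sd}(Z)\ge(BS-1)/\sqrt{1+S}$. Use the bound $W\le\sqrt{A(1+S)}\,e^{(G^2-Z^2)/4}$. The weight $e^{G^2/4}$ contributes a factor $\sqrt2$ and doubles the variance of $G$. Thus
$$E_{b,\tau}W\le\sqrt{\frac{2A(1+S)}{1+\operatorname{var}(Z)/2}}\le\frac{2\sqrt A\,(1+S)}{BS-1}.$$
This is at most one for large $B$, because $S$ is bounded below. This proves (12).

**Step 3: there is a good time.** Call $t$ *bad* if $\pi_{s,t}\{J:b_{J,t}\in\mathcal C(u)\}\le n^{-1/4}$ for some $u$ with $|u|_\Sigma=1$, and *good* otherwise. At a bad time, choose such a $u$ measurably from the first $t$ observations. At a good time, use a fixed $u$. Let $W_t$ be the resulting value of $W$ at observation $t+1$.

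The $W_t$ are independent and identically distributed. Since $m\log(1/c_n)=o(n)$, (10) and (11) yield
$$\sum_t\log(W_t\bar f_t/f_t^0)\ge k\Delta/8-o_P(n\Delta).\tag{13}$$

At a bad time, (12) shows that the conditional mean of $W_t\bar f_t/f_t^0$ given the past is at most $1+n^{-1/4}A\sqrt{1+S}=1+o(1)$. The product of these factors over the bad times therefore has mean at most $e^{o(n)}$. By Markov's inequality and (13), the probability that all times are bad tends to zero.

**Step 4: a good time gives a good subspace.** Condition on the data, and let $t$ be the first good time. Examine its $L$ sampled vectors in order, keeping a sum $z$ that starts at zero. Accept the next vector $b$ if $b\in\mathcal C(z/|z|_\Sigma)$, using any fixed direction when $z=0$. On acceptance, add $b-\beta$ to $z$.

Each acceptance increases $|z|_\Sigma^2$ by at most $2\sqrt S|z|_\Sigma+B^2S$. By induction, after $l$ acceptances,
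$$|z|_\Sigma\le(l+B\sqrt l)\sqrt S.$$
Each draw is accepted with conditional probability at least $n^{-1/4}$, so the final count $l$ tends to infinity in probability. The average of the accepted vectors lies in $V_{s,t}$, and its distance from $\beta$ is at most $(1+o_P(1))\sqrt S$.

**Step 5: selection.** There are at most $n^2$ spaces $V_{j,t}$, each of dimension at most $L=o(m)$. Apply (F1), with deviation $\sqrt L$, to the span of the variables $Y-Xb$, $b\in V_{j,t}$, and take a union bound. The held-out sum of squares equals $m(1+o_P(1))(1+|b-\beta|_\Sigma^2)$, uniformly over all these spaces. This proves (9).

**Step 6: the angle.** Put $\gamma_I=(1+|\hat\beta^{(I)}-\beta|^2_\Sigma)^{-1/2}$. Given $\hat\beta^{(I)}$, the pairs $(\varepsilon_i,e_i)$, $i\in I$, are independent and normal with correlation $\gamma_I$. So $\varepsilon_I\cdot e_I/|e_I|$ has the law of $\gamma_I\chi_{\#I}+\sqrt{1-\gamma_I^2}\,N(0,1)$. Summing over blocks gives
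$$\frac{\mathcal R^*\cdot\varepsilon}{\sqrt n}=\sum_I\frac{\#I}n\gamma_I+O_P(m^{-1/2}).$$

All $\gamma_I$ are positive, and (9) holds with the same bounds for every block. By Markov's inequality applied to the fraction of exceptional blocks, the sum is at least $(1-o_P(1))e^{-\Delta/4}\sqrt{c_n}$. This dominates $m^{-1/2}$. Since $|\varepsilon|/\sqrt n\to1$ in probability, the lemma follows. ∎

### A.5 The posterior under a least favourable prior

In this subsection $\Sigma=I_p$ and $\varepsilon\sim N(0,I_n)$. Let $\Delta$ be a margin. Let $S$ be bounded away from zero, and suppose that
$$c:=\frac1{1+S}\ge e^\Delta c_n.\tag{14}$$

Put $N=\lfloor p/s\rfloor$ and $\zeta=s/(n\Delta)$. Then $\zeta\to0$ and $s\log(1/\zeta)=o(n\Delta)$. Fix $s$ disjoint groups of $N$ coordinates. The prior $\pi$ chooses one coordinate uniformly from each group and gives it a value uniform on $\sqrt{S/s}\,[1,1+\zeta]$. All choices are independent.

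Let $\beta^1\sim\pi$ generate the data. Given the data, let $\beta^2,\beta^3$ be further independent draws from the posterior. Put
$$\varepsilon^a=y-\mathbf X\beta^a,\qquad\theta^a=\varepsilon^a/|\varepsilon^a|,\qquad M=\int\phi_1(y-\mathbf Xb)\,\pi(db).$$
The three replicas are exchangeable, and every $(\beta^a,\mathbf X,\varepsilon^a)$ has the law of $(\beta^1,\mathbf X,\varepsilon^1)$.

**Lemma 5.** *For each $x\in(0,1)$ there is $\kappa>0$ such that, for large $n$, the supports of $\beta^1$ and $\beta^2$ share at least $xs$ coordinates with probability at most $e^{-\kappa n}$.*

*Proof.* Put $\omega=x(n-s)\Delta/(10n)$, which is bounded away from zero. Since $M$ is the conditional density of $y$ given $\mathbf X$,
$$P\big(M<e^{-\omega n}\phi_{1+S}(y)\big)\le e^{-\omega n}.\tag{15}$$

Let $J_0=\operatorname{supp}\beta^1$. For $J\subset J_0$ of size $j$, let $Q_J$ project onto the orthogonal complement of the columns of $\mathbf X_J$. Let $\mathcal E$ be the event that:

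- the least singular value of $\mathbf X_{J_0}$ is at least $(\sqrt n-\sqrt s)/2$;
- $|y|^2\le(1+\omega)n(1+|\beta^1|^2)$;
- $|Q_Jy|^2\ge(n-j-\omega n)(1+|\beta^1_{J_0\setminus J}|^2)$ for all $J\subset J_0$.

By (F1) and chi-square tail bounds, $P(\mathcal E^c)\le e^{-\kappa n}$. For the last condition the union bound is $2^se^{-\omega^2n/4}$, and $s=o(\omega^2n)$.

Let $M_J$ be the contribution to $M$ from those $b$ with $\operatorname{supp}b\cap J_0=J$. Condition on $(\beta^1,\mathbf X_{J_0},y)$, which determines $\mathcal E$, and write $E'$ for expectation over the remaining columns. Then
$$E'\phi_1(y-\mathbf Xb)=\phi_V(y-\mathbf X_Jb_J),\qquad V=1+|b_{J^c}|^2.$$
Put $t=j/s$ and $V_0=1+(1-t)S$. Both $V$ and $1+|\beta^1_{J_0\setminus J}|^2$ lie in $[V_0,(1+\zeta)^2V_0]$. Extending the integral over $b_J$ to $\mathbb R^j$ gives
$$E'M_J\le N^{-j}\Big(\frac{\zeta^2S}s\Big)^{-j/2}\det(\mathbf X_J'\mathbf X_J)^{-1/2}\sup_V\,(2\pi V)^{-(n-j)/2}e^{-|Q_Jy|^2/(2V)}.$$

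On $\mathcal E$, the determinant is at least $(\kappa s)^j$, and
$$\frac{|y|^2}{2(1+S)}-\frac{|Q_Jy|^2}{2V}\le2\omega n+o(n\Delta).$$
Also $j\log\{2\pi(1+S)/(\kappa\zeta^2S)\}=o(n\Delta)$. Hence, on $\mathcal E$,
$$\log\frac{E'M_J}{\phi_{1+S}(y)}\le-j\log N+\frac{n-j}2\log\frac{1+S}{V_0}+2\omega n+o(n\Delta).\tag{16}$$

We have $V_0\ge(1+S)^{1-t}$ and $V_0\ge(1-t)(1+S)$. Write $n-j=(n-s)+s(1-t)$ and apply one inequality to each part. Then use (14) and $\log\binom ps\le s\log N+2s$. This gives
$$\frac{n-j}2\log\frac{1+S}{V_0}\le t\,\frac{n-s}2\log(1+S)+s\le j\log N-\frac{t(n-s)\Delta}2+3s.$$
For $t\ge x$, the right side of (16) is thus at most $-3\omega n+o(n\Delta)$.

The probability in the lemma equals $E\sum_{j\ge xs}M_J/M$, the sum being over $J\subset J_0$. By (15), it is at most $P(\mathcal E^c)+e^{-\omega n}+2^se^{-2\omega n+o(n\Delta)}$. ∎

The next lemma turns this rough bound on the supports into a precise bound on the errors.

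**Lemma 6.** *Let $\rho=\theta^1\cdot\theta^2$. For each $x>0$ there is $C_x$ such that, for large $n$ and all even $l$ with $2\le l\le n$,*
$$\|\rho\|_l\le(1+x)c+C_x\sqrt{l/n}.$$

*Proof.* We may take $x$ small. The constants $C$ below do not depend on $x$. Let $\mathcal G$ be the event that the cosine between $\beta^1$ and $\beta^2$ is at most $x$. This cosine is nonnegative and at most $(1+\zeta)^2$ times the fraction of shared coordinates. By Lemma 5, $P(\mathcal G^c)\le e^{-\kappa n}$.

Put $U=\varepsilon^1\cdot\varepsilon^2$ and $\tilde U=\varepsilon^1\cdot\varepsilon^3$. These have the same law. Since $\||\varepsilon^1|^2\|_l\le n+2l$, we have $\|U\|_{2l}\le5n$. For any event $\mathcal F$ of probability at most $e^{-\kappa n}$, it follows that
$$\|U1_{\mathcal F}\|_l+\|\tilde U1_{\mathcal F}\|_l\le10ne^{-\kappa n/(2l)}\le C_x\sqrt{nl}.\tag{17}$$

On $\mathcal G$, define
$$a=\frac{\beta^1\cdot\beta^2}{|\beta^1|^2},\qquad A=|\beta^2-a\beta^1|^{-2},\qquad u=A(\beta^2-a\beta^1).$$
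Then $u\cdot\beta^1=0$, $u\cdot\beta^2=1$, $0\le a\le Cx$ and $A/(1+A)\le(1+Cx)c$. Moreover $|u\cdot\beta^3|\le C$. Applying Lemma 5 to $(\beta^2,\beta^3)$ shows that $|u\cdot\beta^3|\le Cx$ outside an event of probability $e^{-\kappa n}$.

Given $(\beta^1,\beta^2,y)$, the density of $\mathbf X$ is proportional to
$$e^{-\operatorname{tr}(\mathbf X'\mathbf X)/2}\,\phi_1(\varepsilon^1)\phi_1(\varepsilon^2)/M.$$
Consider the vector field $\mathbf X\mapsto\varepsilon^1u'$. Its divergence is $-n\,u\cdot\beta^1=0$. Along this field, $\varepsilon^1$ is constant and $U$ has derivative $-|\varepsilon^1|^2$. The logarithm of the density has derivative
$$-\varepsilon^1\cdot\mathbf Xu+U-E\big[(u\cdot\beta^3)\tilde U\mid\mathbf X,y,\beta^1,\beta^2\big].$$
Since $\mathbf X\beta^2=\mathbf X\beta^1+\varepsilon^1-\varepsilon^2$,
$$\varepsilon^1\cdot\mathbf Xu=A\big\{(1-a)\,\varepsilon^1\cdot\mathbf X\beta^1+|\varepsilon^1|^2-U\big\}.$$

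Integrate $1_{\mathcal G}U^{l-1}/(1+A)$ by parts along the field. This is legitimate because the density is smooth in $\mathbf X$ and every term is integrable. We obtain
$$E1_{\mathcal G}U^l=E\frac{1_{\mathcal G}}{1+A}\Big[(l-1)|\varepsilon^1|^2U^{l-2}+U^{l-1}\big\{A|\varepsilon^1|^2+A(1-a)\,\varepsilon^1\cdot\mathbf X\beta^1+(u\cdot\beta^3)\tilde U\big\}\Big].$$

Put $q=\|U1_{\mathcal G}\|_l$. By independence, $\|\varepsilon^1\cdot\mathbf X\beta^1\|_l\le C\sqrt{Snl}$, and $c\sqrt S\le1$. Hölder's inequality and (17) give
$$q^2\le3nl+q\big\{(1+Cx)cn+Cxq+C_x\sqrt{nl}\big\}.$$
For small $x$, the term $Cxq^2$ can be moved to the left. Using (17) again,
$$\|U\|_l\le(1+Cx)cn+C_x\sqrt{nl}.$$

Finally, $|\rho|\le1$, and $|\rho|\le(1+x)|U|/n$ outside an event of exponentially small probability. That event contributes at most $C_x\sqrt{l/n}$, as in (17). Rescaling $x$ completes the proof. ∎

### A.6 Proof of Lemma 4

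Fix $\lambda'>\lambda$, and define $c$ and $v$ by
$$c=\max\Big\{\bar c_n,\ n^{-1/4}\big(v_n+1/\log n\big)^{-1/4}\Big\},\qquad\sqrt{3n/8}\,c^2v=\lambda'.$$
Then $n^{1/4}c\to\infty$, $v\to0$, $v\ge\lambda'n^{-1/2}$ and $\limsup v_n/v<1$. We may assume that $c$ converges. It suffices to bound the limiting power by $\Phi(\lambda'-z_\alpha)$.

**Step 1: a prior on the variances.** Let the $\sigma_i^2$ be independent, with mean $1$ and variance $v$, chosen as follows.

- *Case I, $\lim c>0$.* Take $\sigma_i^2=1\pm\sqrt v$ with equal probabilities. In this case $nv^2=O(1)$.
- *Case II, $c\to0$.* Put $a=1/(2+3v)$, and let $2a\sigma_i^2$ be $\mathrm{Beta}(a,\frac12-a)$. Then $a\varepsilon_i^2$ is $\mathrm{Gamma}(a)$, so $|\varepsilon|$ and $\theta=\varepsilon/|\varepsilon|$ are independent.

In both cases $0<\sigma_i^2\le1+o(1)$ and $nv\to\infty$. By Chebyshev's inequality, the variances satisfy the conditions of $\mathcal A(v_n)$ with probability tending to one.

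By (7), the density of $\varepsilon_i$ relative to $N(0,1)$ has the expansion
$$\ell_1=1+\sum_{j\ge4,\ j\text{ even}}g_j\frac{H_j}{\sqrt{j!}},\qquad g_4=\frac{3v}{\sqrt{24}},\qquad\sum_jg_j^2=O(v^2).$$
In Case I, the last bound follows from $g_{2k}^2\le\{E(\sigma_1^2-1)^k\}^2$. This also gives $\sum_jjg_j^2=O(v^2)$ and $\sum_{j>4}g_j^2=O(v^4)$. In Case II, $\varepsilon_i$ has density $a^a|x|^{2a-1}e^{-ax^2}/\Gamma(a)$. Thus $\|\ell_1\|_2^2$ is a smooth function of $a>1/4$ with minimum $1$ at $a=1/2$, which gives the bound.

Let $\ell=\prod_i\ell_1(\varepsilon_i)$, and let $\ell^{(j)}$ be its projection on the $j$th Wiener chaos. For $0\le t\le1$,
$$\sum_j\|\ell^{(j)}\|_2^2\,t^j=\Big(1+\sum_jg_j^2t^j\Big)^n\le\exp(Cnv^2t^4).\tag{18}$$

**Step 2: the direction of the errors.** From now on, $E$ refers to $\varepsilon\sim N(0,I_n)$. Under the prior of Step 1, the density of $\theta$ relative to the uniform law is $h=E[\ell\mid\theta]$. Write $h=\sum_jh_j$ in spherical harmonics. Only even $j$ occur.

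The conditional mean given $\theta$ of a polynomial of degree at most $k$ is a polynomial in $\theta$ of degree at most $k$. In Case I, therefore,
$$\sum_{j>k}\|h_j\|_2^2\le\sum_{j>k}\|\ell^{(j)}\|_2^2\le\frac nk\Big(\sum_jjg_j^2\Big)\|\ell\|_2^2\le\frac Ck.\tag{19}$$

In Case II, extend $h_j$ to a homogeneous harmonic polynomial. By the independence of radius and direction, its mean under the prior is
$$\|h_j\|_2^2\prod_{0\le i<j/2}(n+i/a)\ge\|h_j\|_2^2\,E\chi_n^j.$$
By (F2) and the Cauchy–Schwarz inequality, the same mean is at most $\|\ell^{(j)}\|_2\|h_j\|_2(E\chi_n^{2j})^{1/2}$. Since $E\chi_n^{2j}\le2^j(E\chi_n^j)^2$,
$$\|h_j\|_2^2\le2^j\|\ell^{(j)}\|_2^2.\tag{20}$$

Under the prior, given the variances and $\theta$, the radius $|\varepsilon|$ has the law of $\tau\chi_n$, with $\tau^2=1+O_P(\sqrt{v/n})$. By (F4), the laws with densities $\ell\phi_1$ and $h(\theta)\phi_1$ are within $o(1)$ in total variation. We may use either one.

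**Step 3: the design gives no further information.** Suppose $\lim c<1$. Then (14) holds with $S=1/c-1$. Give $\beta$ the prior of Section A.5 under both hypotheses.

With error density $h(\theta)\phi_1$ under the alternative, the likelihood ratios of the full data and of $\bar y=y/|y|$ are
$$\Lambda=E[h(\theta^1)\mid\mathbf X,y],\qquad\bar\Lambda=E[h(\theta^1)\mid\bar y].$$
We show that $E(\Lambda-\bar\Lambda)^2\to0$. We have $E\Lambda^2=Eh(\theta^1)h(\theta^2)$, and the law of $(\theta^1,\theta^2,\bar y)$ is orthogonally invariant. By (F2),
$$E(\Lambda-\bar\Lambda)^2=\sum_j\|h_j\|_2^2\Big[EP_j(\rho)-\big\{EP_j(\theta^1\cdot\bar y)\big\}^2\Big].\tag{21}$$

Put $\mu_j=E\{\rho^2+(1-\rho^2)\xi^2\}^{j/2}$. Then $EP_j(\rho)\le\mu_j\le1$, and $\mu_j$ is nonincreasing in $j$. By Lemma 6, for even $j\le n$,
$$\mu_j\le\big\{(1+x)c+C_x\sqrt{j/n}\big\}^j.\tag{22}$$

*Fixed degrees.* Since $\sqrt n\,c\to\infty$ and $x$ is arbitrary, (22) gives $\mu_j\le(1+o(1))c^j$ for fixed $j$.

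Given $\beta^1$, the pairs $(\varepsilon_i^1,y_i)$ are independent and normal, with correlation $(1+|\beta^1|^2)^{-1/2}=(1+o(1))\sqrt c$. Their sample cosine $\theta^1\cdot\bar y$ differs from this correlation by $O(n^{-1/2})$ in every $L^l$. Hence $EP_j(\theta^1\cdot\bar y)=(1+o(1))c^{j/2}$.

Moreover $\|h_j\|_2^2c^j=O(1)$. This follows from $\|h\|_2\le\|\ell\|_2=O(1)$ in Case I, and from (18) and (20) in Case II. So each fixed term of (21) is at most $o(1)$.

*Large degrees.* In Case I, the tail of (21) is uniformly small by (19).

In Case II, use (22) to choose $C_1\ge1$ such that $\mu_j\le(t_j/4)^j$, where $t_j=C_1(c+\sqrt{j/n})$. Let $j_0$ be the largest even integer with $t_{j_0}\le1$. Then $\kappa n\le j_0\le n$. For $j\le j_0$, (18) and (20) give
$$\|h_j\|_2^2\mu_j\le2^{-j}\exp(Cnv^2t_j^4)\le2^{-j}\exp(C+Cv^2j).$$
This is uniformly summable because $v\to0$. The terms with $j>j_0$ sum to at most
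$$\|\ell\|_2^2\,\mu_{j_0}\le e^{Cnv^2}4^{-j_0}\to0.$$
Thus (21) tends to zero.

**Step 4: conclusion.** Let $\psi$ have level $\alpha$, and put $\bar\psi=E[\psi\mid\bar y]$. By Step 3,
$$E\psi\Lambda=E\psi\bar\Lambda+o(1)=E\bar\psi\Lambda+o(1).$$
So $\psi$ and $\bar\psi$ have asymptotically the same average power. Under $H_0$, $\bar y$ is uniform for every $\beta$, so $\bar\psi$ has level $\alpha$ for every $\beta$.

Return to the error density $\ell\phi_1$. Given $\beta$, put $c_\beta=1/(1+|\beta|^2)=(1+o(1))c$. The variables $\sqrt{c_\beta}\,y_i$ are independent, and their density relative to $N(0,1)$ is $1+n^{-1/2}q_n$, where
$$q_n=\sqrt n\sum_jg_jc_\beta^{j/2}\frac{H_j}{\sqrt{j!}}\longrightarrow\lambda'\frac{H_4}{\sqrt{24}}\quad\text{in }L^2.$$
Indeed, the terms with $j>4$ have squared norm $O(nv^4)$ in Case I and $O(nv^2c^6)$ in Case II. By (F3), the power is at most $\Phi(\lambda'-z_\alpha)+o(1)$, uniformly over the support of $\pi$.

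If instead $c\to1$, take $\beta=0$ under both hypotheses. Then $\mathbf X$ is independent of $y$, and the last paragraph applies directly to $\psi$ with $c_\beta=1$. ∎

### A.7 Proofs of Theorem 2 and Corollary 1

If $\liminf\lambda_n>0$, then $v_n\to0$ implies $c_n\ge n^{-1/4}$ for large $n$, so Lemma 3 applies.

For (i), choose a margin $\Delta\to\infty$ slowly enough that $\Delta\le\log\log n$ and that $e^{-2\Delta}\lambda_n\to\infty$, or $e^{2\Delta}\lambda_n\to0$, respectively. The first claim follows from Lemmas 2 and 3. The second follows from Lemma 4 and the trivial bound $\Pi^*\ge\alpha$.

For (ii), pass to a subsequence on which $\lambda_n\to\lambda\in[0,\infty]$. For every constant $\Delta>0$, Lemmas 2–4 give
$$\Phi(e^{-2\Delta}\lambda-z_\alpha)\le\liminf\Pi(\psi^*,\mathcal A(v_n))\le\limsup\Pi^*(\mathcal A(v_n))\le\Phi(e^{2\Delta}\lambda-z_\alpha).$$
When $\lambda=0$, use Lemma 2 with $\underline c_n=0$. Now let $\Delta\downarrow0$.

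For the corollary, suppose $nc_n^4\to\infty$. Choose $v_n\to0$ with $\lambda_n\to\infty$, and use $\mathcal A(v)\subset\mathcal A(v_n)$.

Conversely, suppose $\Pi^*(\mathcal A(v))\to1$ for every fixed $v$. A diagonal argument gives $v_n\to0$ with $\Pi^*(\mathcal A(v_n))\to1$. If $nc_n^4$ were bounded along a subsequence, then $\lambda_n\to0$ along it, contradicting (i). ∎

### A.8 Proof of Theorem 3

**Part (i).** The hypothesis implies $s\log p=o(n)$. Choose units so that $E\sigma^2(X_1)=1$, and put $v=\operatorname{var}\sigma^2(X_1)\ge v_n$.

On the first half of the sample, the least squares property gives
$$|\mathbf X(\hat\beta-\beta)|^2\le4\max_{\#J\le2s}|(I-Q_J)\varepsilon|^2.$$
Given $\mathbf X$, the errors are normal with covariance at most $KI$. A union bound shows that the maximum is $O_P(s\log p)$. By (F1) and another union bound, $|\mathbf Xb|^2\ge n|b|_\Sigma^2/8$ for all $2s$-sparse $b$, with probability tending to one. Hence $D:=|\hat\beta-\beta|_\Sigma^2=O_P(R_n)$.

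Condition on the first half, with $D\le1$. The remaining residuals $e_i=\varepsilon_i+G_i$, where $G_i=X_i(\beta-\hat\beta)$, are independent and identically distributed with bounded eighth moments. We have $Ee_i^2=1+D$ and
$$Ee_i^4-3(Ee_i^2)^2=3v+6\operatorname{cov}\big(\sigma^2(X_i),G_i^2\big)\ge3v-6\sqrt2\,D\sqrt v.$$
Since $D=o_P(\sqrt v)$, it follows that $T_2-2\ge(3-o_P(1))v-O_P(n^{-1/2})$. The critical value is $2+O(n^{-1/2})$ and $\sqrt n\,v\to\infty$, so the power tends to one.

**Part (ii).** By passing to subsequences, it suffices to treat $v_n=o(n^{-1/2})$ and $v_n\le\kappa R_n^2$ separately. Take $\Sigma=I_p$.

*The case $v_n=o(n^{-1/2})$.* Let $\beta=0$. Partition $\mathbb R^p$ into $n^3$ cells of equal probability, and put $\sigma^2(x)=1\pm\sqrt{2v_n}$ with independent fair signs on the cells. With probability tending to one, this function satisfies the conditions of $\mathcal B(v_n)$ and the $X_i$ fall in distinct cells.

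Given such a design, the responses are independent with the law of Case I in Section A.6, with $v=2v_n$. Their chi-square divergence from $N(0,I_n)$ is at most $e^{Cnv_n^2}-1\to0$. Hence $\Pi^*(\mathcal B(v_n))\to\alpha$.

*The case $v_n\le\kappa R_n^2$.* We use Theorem 1.1 of Kleptsyn and Kurtzmann (2015):

> There is a measurable $f:\mathbb R\to[0,\infty)$, not almost everywhere constant, such that $Z+f(Z)Z'$ is normal when $Z,Z'$ are independent standard normal variables.

Let $C_0$ be the variance of this normal law. The identity $Ee^{tZ+t^2f(Z)^2/2}=e^{C_0t^2/2}$, with $t\to\infty$, shows that $f^2\le C_0$ almost everywhere. We may assume this everywhere.

Use the $s$ groups of $N=\lfloor p/s\rfloor$ coordinates from Section A.5. Let the unit vector $u$ have the entry $s^{-1/2}$ at one uniformly chosen coordinate of each group. Put $S=\kappa_1R_n$, where $\kappa_1\le\min(1/4,1/C_0)$, and consider the alternative
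$$\beta=\sqrt S\,u,\qquad\sigma^2(x)=1+Sf(xu)^2.$$
Here $d(x)\le2$ and $\operatorname{var}d(X_1)\ge S^2\operatorname{var}\{f(Z)^2\}/4$. This alternative therefore lies in $\mathcal B(\kappa R_n^2)$, with $\kappa=\kappa_1^2\operatorname{var}\{f(Z)^2\}/4$.

The response $y_i$ has the law of $\sqrt S\{Z+f(Z)Z'\}$ plus an independent standard normal variable. It is thus exactly $N(0,1+C_0S)$. We compare with the null model $\beta=0$, $\sigma^2=1+C_0S$, and write $E_0$ for expectation under it.

The likelihood ratio of one observation is $g(X_iu,y_i)$, where $g(z,\cdot)$ is the density of $N(\sqrt Sz,1+Sf(z)^2)$ relative to $N(0,1+C_0S)$. Equality of the marginal laws of $y_i$ means that $Eg(Z,t)=1$ for almost every $t$. A Gaussian integral gives
$$E_0g^2\le\sqrt{1+C_0S}\ Ee^{SZ^2}\le1+C_2S$$
for an absolute constant $C_2$.

Let $\tilde u$ be an independent copy of $u$. For fixed $t$, expand $g(\cdot,t)$ in Hermite polynomials. The constant term is one, and $u\cdot\tilde u\in[0,1]$. Therefore
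$$E_0\,g(X_1u,y_1)\,g(X_1\tilde u,y_1)\le1+C_2S\,u\cdot\tilde u.$$
Since $s\,u\cdot\tilde u$ is binomial with parameters $s$ and $1/N$, the likelihood ratio $\Lambda$ of the mixture satisfies
$$E_0\Lambda^2\le Ee^{C_2nS\,u\cdot\tilde u}\le\exp\Big(\frac sN\,e^{C_2nS/s}\Big)\le\exp\big(2p^{\,C_2\kappa_1-\delta/(2+\delta)}\big).$$
Choose $\kappa_1$ with $C_2\kappa_1<\delta/(2+\delta)$. Then $E_0\Lambda^2\to1$, so every test of level $\alpha$ has average power at most $\alpha+o(1)$.

Finally, if $s\log p=o(n)$, part (i) applies to every fixed $v$. Otherwise $R_n$ is bounded away from zero along a subsequence, and part (ii) applies there to some fixed $v>0$. ∎
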